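# Unique Factorization and Consistency in Bursty Latent Allocation Models

Claude

*Autonomous unpublished manuscript*

In the bursty latent allocation model of Doyle and Elkan (2009), each sample draws its own version of every context from a Dirichlet distribution. This article determines when the contexts can be recovered from a collection of samples. For at least 22 features and a given total weight, all pairs of models with the same sampling distribution are classified, with no assumption on the number, rank or separation of the contexts. A model is identifiable exactly when no context has a weight that exceeds the sum of its feature parameters by 0 or 1. With one more feature and at least two contexts, the total weight is also identifiable outside an explicit null set. As a consequence, the posterior probability of a wrong number of contexts, too large or too small, decays exponentially, even for samples of bounded length.

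*AMS subject classifications:* Primary 62F15, 62E10; secondary 33C65.

*Keywords and phrases:* Latent Dirichlet Allocation, burstiness, identifiability, consistency, hypergeometric functions.

## 1. Introduction

Latent Dirichlet Allocation (LDA; Blei et al., 2003) describes a sample (a document) as a mixture of $T$ contexts (topics), each a distribution on $V$ features (words). Real features are bursty: a word that has appeared once is likely to appear again. The DCMLDA model of Doyle and Elkan (2009) accounts for this by replacing each context with a Pólya urn.

In urn language, context $j$ has a weight $a_j$ and an initial composition $\alpha_j\in(0,\infty)^V$. An observation selects an urn and then a color, and both choices are reinforced. Only the color is seen, and all urns are reset between samples. The question is whether a collection of such samples reveals how many urns there are and what they contain.

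Womack, Moreno and Casella (n.d.) study selection from a known list of contexts in this model. Their consistency theorems for the Hierarchical Uniform Prior (HUP) and the Non-Uniform Hierarchical Prior (NUHP) assume that $a_j=\sum_k\alpha_{j,k}$. The feature proportions of a sample are then Dirichlet with parameter $\sum_j\alpha_j$, so the data see only this sum. They ask what happens without the assumption, and whether consistency is possible without specifying the weights.

For LDA itself, identifiability is well understood. Anandkumar et al. (2012) treat linearly independent contexts, and Do et al. (2025) treat arbitrary contexts, in both cases for a known total weight $\sum_j a_j$. Nguyen and Ho (2026) allow an unknown total. These results use a reduction to finitely supported mixing measures, which burstiness destroys. A separate literature gives identities for Dirichlet-weighted averages of random vectors (Sethuraman, 1994; Homei, 2016). Its closest converse result, due to Le Caër (2010) and reproved by Letac and Piccioni (2014), concerns uniform vectors on a sphere with symmetric weights.

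This article gives a general converse for Dirichlet vectors. Call $a_j-\sum_k\alpha_{j,k}$ the excess of context $j$. Theorem 1 shows that, given the total weight, every context with excess other than 0 or 1 is determined by the data, together with its multiplicity. It also describes exactly what is determined about the remaining contexts. The result holds at every parameter value, and $T$ may be arbitrarily large compared with $V$. The case studied by Womack et al. is therefore one of just two obstructions to counting contexts at a given total weight. It plays the role that Gaussian components play in linear factor models (Kagan et al., 1973).

Analytically, Theorem 1 is a unique factorization theorem for Carlson's (1977) $R$-functions, which are Lauricella functions $F_D$. Their singularities all lie on one fixed set of hyperplanes, so the locations of singularities cannot separate the factors. The proof separates them by their zeros. It uses the standard principle of differential Galois theory that an identity persists under the Zariski closure of the monodromy group.

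Section 2 specifies the model. Section 3 proves the factorization theorem, and Section 4 treats an unknown total weight. Section 5 derives posterior consistency, which answers the two questions above for almost all parameters. Open questions are given in Section 6, and three technical proofs are in the Supplemental Materials.

## 2. Likelihood and Prior Specifications

**2.1. Likelihood Specification.** A *context* is a pair $\xi=(a,\alpha)\in(0,\infty)\times(0,\infty)^V$. Write $c=\sum_k\alpha_k$. The *mean* of $\xi$ is $\bar\alpha=\alpha/c$ and its *excess* is $a-c$. A *family* is a finite list $\Xi=(\xi_1,\dots,\xi_T)$, with repetitions allowed. Its *total weight* is $A=\sum_ja_j$.

A sample $w=(w_1,\dots,w_n)$ is generated by drawing, independently,

$$\theta\sim\text{Dirichlet}(a_1,\dots,a_T),\qquad \beta_j\sim\text{Dirichlet}(\alpha_j),\quad j=1,\dots,T,$$

and then drawing $n$ independent features from $\gamma=\sum_j\theta_j\beta_j$. Different samples are independent. Let $P_\Xi$ be the law of $\gamma$. The distribution of a sample of length $n$ is equivalent to the moments of $P_\Xi$ of order at most $n$.

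For $t\in(0,\infty)^V$ and $\beta\sim\text{Dirichlet}(\alpha)$, define

$$R_\xi(t)=E(t\cdot\beta)^{-a}.$$

Repeated use is made of the classical identity (Carlson, 1977)

$$E(t\cdot\beta)^{-c}=t^{-\alpha}:=\prod_kt_k^{-\alpha_k}.\tag{1}$$

The following consequence is standard; see Letac and Piccioni (2014) for the same argument.

**Proposition 1 (Product Formula).** *For every family,*

$$E(t\cdot\gamma)^{-A}=\prod_{j=1}^TR_{\xi_j}(t).\tag{2}$$

*Two families with the same total weight have the same law if and only if their products (2) agree.*

*Proof.* Condition on the $\beta_j$ and apply (1) to $\theta$. The derivatives of the left side at $t=(1,\dots,1)$ are the moments of $\gamma$, multiplied by nonzero constants depending only on $A$ and the order. ∎

**2.2. Prior Specification.** Fix a compact set $K$ of contexts. A prior is any probability measure $\Pi$ on the disjoint union $\bigsqcup_{T\ge1}K^T$. Thus $T$, the weights and the feature parameters may all be unknown, and $T$ need not be bounded.

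In the long-sample limit analyzed by Womack et al., the NUHP for a collection with a single generating set corresponds to a prior on the nonempty subfamilies of a fixed list. The HUP has in addition $a_j=1$ for all $j$.

**2.3. Exceptional Contexts.** A context is *balanced* if its excess is 0, *exceptional* if its excess is 0 or 1, and *regular* otherwise. From (1) and its derivative in the direction $(1,\dots,1)$,

$$R_{(c,\alpha)}(t)=t^{-\alpha},\qquad R_{(c+1,\alpha)}(t)=t^{-\alpha}\sum_k\frac{\bar\alpha_k}{t_k}.\tag{3}$$

**Definition 1 (Equivalent Families).** Two families are *equivalent* if they have

1. the same regular contexts, counted with multiplicity;
2. the same means of contexts of excess 1, counted with multiplicity;
3. the same sum of the vectors $\alpha_j$ over their exceptional contexts.

Equivalent families have the same total weight and, by (2) and (3), the same law. When $V=2$ there are other coincidences, since

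$$R_{(a,(a+1/2,\,a+1/2))}(t)=\left(\frac{\sqrt{t_1}+\sqrt{t_2}}2\right)^{-2a}$$

(Letac and Piccioni, 2014, Lemma 3). Some lower bound on $V$ is therefore necessary in what follows.

## 3. Identifiability for a Given Total Weight

The argument has two parts. Every unbalanced factor in (2) can be made to vanish without destroying an identity between products. The resulting zero set then determines the context, apart from the ambiguity visible in (3).

**3.1. Reduction to Gauss's Equation.** Fix a set $I$ of features with $5\le|I|\le V-1$. For a context $\xi$, put $b=\sum_{k\in I}\alpha_k$. Then $\beta=(B\rho,(1-B)\sigma)$, where $B\sim\text{Beta}(b,c-b)$, $\rho\sim\text{Dirichlet}(\alpha_I)$ and $\sigma\sim\text{Dirichlet}(\alpha_{I^c})$ are independent. The function

$$F(z)=E(1-zB)^{-a}={}_2F_1(a,b;c;z)$$

solves Gauss's equation

$$z(1-z)f''+\{c-(a+b+1)z\}f'-abf=0.\tag{4}$$

The singular points $0,1,\infty$ are regular, with exponents $\{0,1-c\}$, $\{0,c-a-b\}$ and $\{a,b\}$ in the local variables $z$, $1-z$ and $1/z$.

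Let $\Omega$ be the universal cover of $\mathbb C\setminus\{0,1\}$, based at $1/2$. Points of $\Omega$ and their projections are denoted by the same letter. The monodromy group acts on the two-dimensional space $\mathcal E$ of solutions of (4) on $\Omega$.

Let $t(z)$ be the vector with entries $1-z$ on $I$ and $1$ on $I^c$. For $f$ holomorphic near $z$, define near $t(z)$ the holomorphic function

$$\mathcal Df(t)=E\left[(\sigma\cdot t_{I^c})^{-a}\,f\!\left(1-\frac{\rho\cdot t_I}{\sigma\cdot t_{I^c}}\right)\right].\tag{5}$$

The operator $\mathcal D$ is linear and commutes with analytic continuation along $z\mapsto t(z)$. Moreover $\mathcal Df(t(z))=f(z)$, and $\mathcal DF=R_\xi$ near $t(1/2)$.

**Definition 2 (Conjugate Solution).** A *conjugate* of $F$ is a nonzero multiple of $gF$, where $g$ belongs to the Zariski closure of the monodromy group in $GL(\mathcal E)$.

This closure is a group, and it preserves every line that the monodromy preserves. Hence, if either $F$ or a conjugate $f$ spans an invariant line, then $f$ is proportional to $F$.

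**Proposition 2 (Existence of a Zero).** *Let $V\ge22$ and let $\xi$ be unbalanced. Then $I$ can be chosen so that either the line $\mathbb CF$ has an infinite monodromy orbit, or $F$ has a zero on $\Omega$.*

The proof is in the Supplemental Materials. It is the only source of the constant 22.

**3.2. Rigidity of Zero Sets.** Put $r=\alpha_I/b$. Subscripts on the functions $u$, $\tilde u$ and $\chi$ below denote partial derivatives. Part (i) of the next lemma is the classical Euler–Poisson system for Dirichlet averages (Carlson, 1977). Both parts are proved in the Supplemental Materials.

**Lemma 1.** *For $f$ holomorphic near $z_0$, let $u(x)=Ef(z_0+\rho\cdot x)$ for $x$ near $0\in\mathbb C^I$.*

*(i) For $k\neq l$,*

$$(x_k-x_l)u_{kl}=b(r_lu_k-r_ku_l).\tag{6}$$

*(ii) Given $b$ and $r$, a function $f$ with $f(z_0)=0$ and $f'(z_0)=1$ is determined by the germ of $\{u=0\}$ at $0$.*

**Proposition 3 (A Zero Set Determines Its Context).** *Let $\xi$ and $\tilde\xi$ be contexts, and let $f$ and $\tilde f$ be conjugates of $F$ and $\tilde F$ that vanish at $z_0\in\Omega$. Suppose that $\mathcal Df$ and $\tilde{\mathcal D}\tilde f$ have the same zero set near $t(z_0)$. Then either $\xi=\tilde\xi$, or both contexts have excess 1 and their means are equal.*

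*Proof.* Nonzero solutions of (4) have simple zeros, so normalize $f'(z_0)=\tilde f'(z_0)=1$. The gradient of $\mathcal Df$ at $t(z_0)$ is

$$\big(-r,\ (1-z_0)r^*\big),\qquad r^*=\alpha_{I^c}/(c-b).\tag{7}$$

The two gradients are proportional, $r$ and $\tilde r$ sum to one, and $z_0\ne1$. Hence $r=\tilde r$ and $r^*=\tilde r^*$.

Set $t_k=1$ on $I^c$ and $t_k=1-z_0-x_k$ on $I$. The two functions become the functions $u$ and $\tilde u$ of Lemma 1, and $u_k(0)=\tilde u_k(0)=r_k>0$. In a small neighborhood of $0$, their common zero set $Z$ is a connected smooth hypersurface, no $u_k$ vanishes, and $\tilde u=\chi u$ with $\chi$ holomorphic and nonvanishing.

*Case 1: $b=\tilde b$.* Lemma 1(ii) gives $f=\tilde f$. Subtracting the two equations (4) gives

$$\{c-\tilde c-(a-\tilde a)z\}f'=(a-\tilde a)bf.$$

Evaluation at $z_0$ shows that $c-\tilde c=(a-\tilde a)z_0$. Differentiation at $z_0$ then shows that $(a-\tilde a)(1+b)=0$. Thus $a=\tilde a$ and $c=\tilde c$, and so $\xi=\tilde\xi$.

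*Case 2: $b\ne\tilde b$.* Let $Z^\circ$ be the set of points of $Z$ with distinct coordinates. It is dense and connected, being the complement of a proper complex analytic subset. On $Z^\circ$ define

$$y_k=\frac{r_k}{u_k},\qquad h_k=\frac{\chi_k}{(b-\tilde b)\chi u_k}.$$

On $Z$ one has $\tilde u_k=\chi u_k$ and $\tilde u_{kl}=\chi u_{kl}+\chi_ku_l+\chi_lu_k$. Comparing the two systems (6) therefore gives

$$\frac{y_k-y_l}{x_k-x_l}=h_k+h_l.$$

The second divided difference of $y$ at $x_k,x_l,x_m$ is then $(h_k-h_m)/(x_k-x_m)$. It does not depend on $l$, and it is symmetric in $k,l,m$, so it is the same for all triples. Consequently

$$y_k=Q(x_k)\quad(k\in I),\qquad Q(\zeta)=q_2\zeta^2+q_1\zeta+q_0\not\equiv0,$$

where $q_0,q_1,q_2$ are holomorphic on $Z^\circ$.

The next step shows that $Q$ is constant up to scale. By (6),

$$u_{kl}=-b\,u_ku_l\{q_2(x_k+x_l)+q_1\}\quad\text{on }Z^\circ.$$

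The vector field $X=u_l^{-1}\partial_l-u_m^{-1}\partial_m$ is tangent to $Z$. For $k\notin\{l,m\}$ it satisfies $Xx_k=0$ and $Xu_k=-bq_2(x_l-x_m)u_k$. Letting $X$ act on the coefficients of $Q$, it follows that

$$(XQ)(x_k)=Xy_k=bq_2(x_l-x_m)\,Q(x_k).$$

There are at least three such $k$, because $|I|\ge5$. Hence $XQ$ is a scalar multiple of $Q$. These vector fields span the tangent spaces of $Z^\circ$, so $Q$ is everywhere proportional to a fixed polynomial $Q_0$.

As $x\to0$ in $Z^\circ$, the ratio $Q_0(x_k)/Q_0(x_l)=y_k/y_l$ tends to 1. Approach $0$ along a curve whose tangent vector has nonzero coordinates of distinct moduli. If $Q_0(0)$ were zero, the limit would not have modulus 1. One may therefore write

$$Q_0(\zeta)=(1-\tau_1\zeta)(1-\tau_2\zeta),\qquad\tau_1,\tau_2\in\mathbb C.$$

Since $\sum_ku_k\,dx_k$ vanishes on $Z$, the hypersurface $Z$ has the equation

$$\sum_kr_k\int_0^{x_k}\frac{d\zeta}{Q_0(\zeta)}=0.\tag{8}$$

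Now define

$$f_0(z_0+\zeta)=\frac{(1-\tau_1\zeta)^{-b}-(1-\tau_2\zeta)^{-b}}{b(\tau_1-\tau_2)},$$

interpreted as $\zeta(1-\tau_1\zeta)^{-b-1}$ when $\tau_1=\tau_2$. By (1), $E(1-\tau\rho\cdot x)^{-b}=\prod_k(1-\tau x_k)^{-br_k}$. This identity and its derivative in $\tau$ show that the zero set of $Ef_0(z_0+\rho\cdot x)$ near $0$ is (8). Lemma 1(ii) gives $f=f_0$.

Every solution of (4) tends to zero along rays to infinity, so $\tau_1\tau_2\ne0$. The function $f_0$ is unbounded near each point $z_0+1/\tau_i$, so these points lie in $\{0,1\}$. Three possibilities remain.

1. $f=C_0z^{-b}+C_1(1-z)^{-b}$ with $C_0C_1\ne0$. The exponent at 1 forces $a=c$. Then $F=(1-z)^{-b}$ spans an invariant line, so $f$ is proportional to $F$ and has no zero. This is impossible.
2. $f$ is proportional to $(z-z_0)z^{-b-1}$. This spans an invariant line, so $F$ is proportional to $f$. This is impossible because $F$ is holomorphic at 0.
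3. $f$ is proportional to $(z-z_0)(1-z)^{-b-1}$. The exponent at 1 forces $a=c+1$, and again $F$ is proportional to $f$. By (3), $F=(1-z)^{-b-1}\{1-(1-b/c)z\}$, so $b/c=1-1/z_0$.

The same reasoning applies to $\tilde\xi$. Both contexts thus have excess 1 and $b/c=\tilde b/\tilde c$. Together with $r=\tilde r$ and $r^*=\tilde r^*$, this gives equal means. ∎

**3.3. Unique Factorization.** The two propositions combine to show that (3) accounts for every identity between products.

**Theorem 1 (Unique Factorization).** *Let $V\ge22$, and let $\Xi$ and $\Xi'$ be families of any sizes. Then*

$$\prod_jR_{\xi_j}=\prod_iR_{\xi'_i}\quad\text{on }(0,\infty)^V\tag{9}$$

*if and only if $\Xi$ and $\Xi'$ are equivalent. In particular, two families with the same total weight have the same law if and only if they are equivalent.*

*Proof.* Sufficiency was noted in Section 2.3. For necessity, allow empty families and use induction on the number of unbalanced contexts in the two families together. If there are none, (3) gives $\sum_j\alpha_j=\sum_i\alpha'_i$. Otherwise assume, by symmetry, that $\xi_1$ is unbalanced, and choose $I$ for it by Proposition 2. Use this $I$ for every context. In this proof, primes mark objects belonging to $\Xi'$.

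The fundamental group of $\mathbb C\setminus\{0,1\}$ acts on all the solution spaces simultaneously. Let $G$ be the Zariski closure of its image in $\prod_jGL(\mathcal E_j)\times\prod_iGL(\mathcal E'_i)$. Consider the identity of germs at $t(1/2)$

$$\prod_j\mathcal D_j(g_jF_j)=\prod_i\mathcal D'_i(g'_iF'_i).\tag{10}$$

By continuation of (9), it holds for every $g$ in the image of the fundamental group. The Taylor coefficients of both sides are polynomials in $g$, so it holds for every $g\in G$. By continuation again, it holds near $t(z)$ for every $z\in\Omega$.

There are $g\in G$ and $z_0\in\Omega$ with $(g_1F_1)(z_0)=0$. This is immediate if $F_1$ has a zero. Otherwise the $G$-orbit of $\mathbb CF_1$ is an infinite constructible subset of the projective line $\mathbb P(\mathcal E_1)$, so it omits only finitely many lines. The line of solutions vanishing at $z$ is a nonconstant holomorphic function of $z$, because the Wronskian is nonzero. It therefore belongs to the orbit for some $z=z_0$.

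By (7), the germ $\mathcal D_1(g_1F_1)$ at $t(z_0)$ vanishes and has nonzero gradient. It is thus prime in the ring of convergent power series, and it divides some factor $\mathcal D'_i(g'_iF'_i)$ in (10). That factor also vanishes at $t(z_0)$ with nonzero gradient, so the two have the same local zero set.

Apply Proposition 3. If $\xi_1=\xi'_i$, delete both contexts. If both have excess 1 and the same mean, replace each by the balanced context with the same feature parameter; by (3), this removes the same positive factor from both sides. Either operation preserves (9) and reduces the number of unbalanced contexts. The new families are equivalent by induction, and hence so are the original ones. ∎

**Corollary 1.** *Let $V\ge22$. A family is determined up to order by its law and its total weight if and only if all its contexts are regular. Otherwise, families of every larger size have the same law and total weight.*

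*Proof.* Sufficiency is Theorem 1. An exceptional context $(a,\alpha)$ can be replaced by the two exceptional contexts $(a-c/2,\alpha/2)$ and $(c/2,\alpha/2)$. The result is an equivalent family, and the step can be repeated. ∎

The next corollary is a converse to the Dirichlet identity on which the consistency proofs of Womack et al. rest. It needs no assumption on the total weight.

**Corollary 2.** *Let $V\ge22$ and $T\ge2$. Then $P_\Xi=\text{Dirichlet}(\alpha)$ if and only if $\sum_j\alpha_j=\alpha$ and all contexts are balanced, with the possible exception of one that has excess 1 and mean $\bar\alpha$.*

*Proof.* Apply Theorem 1 to $\Xi$ and the single context $(A,\alpha)$. If the two are equivalent, that context cannot be regular, since $\Xi$ would contain it and have no weight left for a second context. ∎

## 4. Identifiability of the Total Weight

Families with different total weights can have the same law. When $T=1$ the weight plays no role. Also, $((a,\alpha),(a,\alpha))$ and $((a,\alpha),(a+1,\alpha))$ have the same law, because $\text{Beta}(a,a)$ is the equal mixture of $\text{Beta}(a+1,a)$ and $\text{Beta}(a,a+1)$. The analogous coincidence for spheres appears in Letac and Piccioni (2014). This section shows that, for $T\ge2$, all such coincidences lie in an explicit null set.

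Let $\alpha^-$ denote $\alpha$ without its last coordinate, and likewise for other vectors. In this section $b=c-\alpha_V$ and $\lambda=b-a$.

**Definition 3 (General Position).** A family is in *general position* if $T\ge2$, no excess is a nonnegative integer, and, for some choice of the last feature, the numbers $1,\lambda_1,\dots,\lambda_T$ are linearly independent over $\mathbb Q$.

For $T\ge2$ this excludes countably many hyperplanes. It holds for every choice of the $\alpha_j$ and almost all weights. It also holds for every choice of weights and almost all $\alpha_j$.

For $x>0$ and $y\in(0,\infty)^{V-1}$, define

$$\phi_\Xi(x;y)=E\left(1+\frac{y\cdot\gamma^-}{x}\right)^{-A}=\prod_j\phi_{\xi_j}(x;y),$$

where the product formula is (2). The beta integral gives, for small positive $\operatorname{Re}\omega$,

$$\hat\phi_\Xi(\omega;y):=\int_0^\infty x^{-\omega-1}\phi_\Xi(x;y)\,dx=\frac{\Gamma(\omega)\Gamma(A-\omega)}{\Gamma(A)}\,E(y\cdot\gamma^-)^{-\omega}.\tag{11}$$

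As $x\to0$, these functions have asymptotic expansions in terms $x^\omega\log^kx$ with coefficients depending on $y$. Group the terms by the *class* $[\omega]\in\mathbb R/\mathbb Q$. The *leading term* of a class is the one with the smallest $\omega$ and, subject to that, the largest $k$.

**Proposition 4 (Expansion of a Single Context).** *The function $\phi_\xi$ has such an expansion, with exponents in $(a+\mathbb N_0)\cup(b+\mathbb N_0)$. Every class that occurs has a leading term*

$$C\,x^\omega(\log x)^k\,R_{(\omega,\alpha^-)}(y),\qquad\omega\in\{a,b\},$$

*where $C\ne0$ does not depend on $y$. If $\lambda$ is irrational and the excess is not a nonnegative integer, then both $[a]$ and $[b]$ occur and there are no logarithms.*

The proof is in the Supplemental Materials. Multiplying these expansions gives the expansion of $\phi_\Xi$. By the usual Mellin correspondence (Flajolet et al., 1995), $\hat\phi_\Xi$ continues meromorphically to $\operatorname{Re}\omega>0$. A term $x^{\omega_0}\log^kx$ contributes $(-1)^kk!/(\omega_0-\omega)^{k+1}$ to its polar part, and there are no other poles.

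**Theorem 2 (Identifiability with Unknown Total Weight).** *Let $V\ge23$ and let $\Xi$ be in general position. If $\Xi'$ is any family with $P_{\Xi'}=P_\Xi$, then $\Xi'$ is a permutation of $\Xi$.*

*Proof.* By (11),

$$\hat\phi_{\Xi'}(\omega;y)=\frac{\Gamma(A)}{\Gamma(A')}\,\frac{\Gamma(A'-\omega)}{\Gamma(A-\omega)}\,\hat\phi_\Xi(\omega;y).\tag{12}$$

For $J\subseteq\{1,\dots,T\}$ put $\omega_J=A+\sum_{j\in J}\lambda_j$. The $2^T$ classes $[\omega_J]$ are the vertices of a parallelepiped in the real vector space $(\mathbb R/\mathbb Q)\otimes_{\mathbb Q}\mathbb R$. By Proposition 4, all of them occur for $\Xi$. The poles in class $[\omega_J]$ are simple, lie in $\omega_J+\mathbb N_0$, and begin at $\omega_J$.

In (12), the factor $1/\Gamma(A-\omega)$ cancels exactly the poles with $J=\emptyset$. The factor $\Gamma(A'-\omega)$ cancels none, and creates poles only in class $[A']$. If $\Lambda=\{[\omega_J]:J\ne\emptyset\}$, the set $\Lambda'$ of classes occurring for $\Xi'$ therefore satisfies

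$$\Lambda\subseteq\Lambda'\subseteq\Lambda\cup\{[A']\}.$$

Let $N$ be the convex hull of $\Lambda'$. The familiar Newton polytope argument applies. A generic linear functional selects one maximal class from each factor $\phi_{\xi'_i}$. The maximal class of the product is their sum, and its leading term is the product of their leading terms. Thus $N$ is a Minkowski sum of points and segments, and so is centrally symmetric. In particular $[A']\notin\Lambda$, since otherwise $N$ would have an odd number $2^T-1>1$ of vertices.

For each $j$, some $[\omega_J]\in\Lambda$ with $j\notin J$ is a vertex of $N$. To see this, let $H$ be the affine hull of $\{[\omega_J]:j\in J\}$. The polytope $N$ is not contained in $H$, and it meets $H$ in more than one point. If the claim failed, $N$ would be a pyramid with apex $[A']$ and a base of positive dimension in $H$. Such a pyramid is not centrally symmetric.

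On the class of such a vertex, the gamma ratio in (12) is finite and nonzero. Comparing the first poles gives numbers $\omega'_i\in\{a'_i,b'_i\}$ with

$$\omega_J=\sum_i\omega'_i,\qquad\prod_{k\notin J}R_{(a_k,\alpha_k^-)}\prod_{k\in J}R_{(b_k,\alpha_k^-)}=\prod_iR_{(\omega'_i,\alpha_i'^-)}.\tag{13}$$

No constant is needed in the second identity, since both sides equal 1 at $y=(1,\dots,1)$.

Apply Theorem 1 to (13), on $V-1$ features. The contexts $(a_k,\alpha_k^-)$ are regular and distinct, because their excesses $-\lambda_k$ are irrational and distinct. Every context of the form $(b,\alpha^-)$ is balanced. Hence each $k\notin J$ has an index $i(k)$ with

$$(a'_{i(k)},\alpha_{i(k)}'^-)=(a_k,\alpha_k^-)\tag{14}$$

and $\omega'_{i(k)}=a_k$. Since $j$ was arbitrary, every $k$ has an index satisfying (14).

Now fix one identity (13). Use the indices it supplies for $k\notin J$, and any indices satisfying (14) for $k\in J$. These $T$ indices are distinct. For $k\in J$, the regular context $(a_k,\alpha_k^-)$ is absent from the left side of (13), so $\omega'_{i(k)}=b_k$. Therefore $\sum_k\omega'_{i(k)}=\omega_J$. All $\omega'_i$ are positive, so $\Xi'$ has no further contexts. By (14), $A'=A$, and Corollary 1 completes the proof. ∎

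## 5. Posterior Behavior for a Collection of Samples

Theorems 1 and 2 concern the law of $\gamma$, but finitely many moments are enough.

**Proposition 5 (Bounded Sample Length).** *For every $T_1$ and $V$ there is an $n_0$ with the following property. If two families with at most $T_1$ contexts give the same distribution to a sample of length $n_0$, then they have the same law.*

*Proof.* Fix the two sizes. Each difference of corresponding moments is a rational function of the parameters, with a denominator that is positive on the parameter space. By Hilbert's basis theorem, the ideal generated by the numerators is generated by finitely many of them. There are finitely many pairs of sizes. ∎

Now let $w_1,\dots,w_S$ be samples generated by a family $\Xi_0$ of size $T_0$, with deterministic lengths $n_1,\dots,n_S$. The value $n_s=\infty$ is allowed and means that $\gamma_s$ is observed.

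**Theorem 3 (Exponential Consistency).** *Let $\Pi$ be a prior as in Section 2.2 whose support contains $\Xi_0$. Assume one of the following.*

*(a) $V\ge22$, all contexts of $\Xi_0$ are regular, and all families in the support have the same total weight.*

*(b) $V\ge23$ and $\Xi_0$ is in general position.*

*There is a finite $n_0$, depending only on $\Xi_0$ and $K$, such that the following holds whenever all $n_s\ge n_0$. For every open set $U$ containing the permutations of $\Xi_0$, there is an $\eta>0$ such that, almost surely,*

$$\Pi(U^c\mid w_1,\dots,w_S)\le e^{-\eta S}\quad\text{for all large }S.$$

*In particular, $\Pi(T\ne T_0\mid w_1,\dots,w_S)$ tends to zero exponentially.*

*Proof.* By Corollary 1 or Theorem 2, the only families in the support with law $P_{\Xi_0}$ are permutations of $\Xi_0$. Nothing else from (a) or (b) is used. The argument follows the testing method of Schwartz (1965).

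The $\theta_j$ are negatively correlated, so the first coordinate of $\gamma$ has variance at most

$$\sum_jE\theta_j^2\le\frac{1+\max_ja_j}{A+1}.$$

This tends to zero uniformly on $K^T$ as $T\to\infty$. Choose $T_1\ge T_0$ so that, for $T>T_1$, the variance is at most half its positive value under $\Xi_0$. Take $n_0\ge2$ from Proposition 5, and let $q_\Xi$ be the probability vector of a sample of length $n_0$.

There is an $\epsilon>0$ such that $\|q_\Xi-q_{\Xi_0}\|_\infty\ge2\epsilon$ for every $\Xi$ in the support and outside $U$. For $T\le T_1$ this follows from compactness. For $T>T_1$ it follows because the variance is a continuous function of $q_\Xi$.

Form the empirical distribution of the initial blocks of $n_0$ observations. When $n_s=\infty$, draw this block from $\gamma_s$, which does not change the posterior. Let $\mathcal B_S$ be the event that this empirical distribution is at distance at least $\epsilon$ from $q_{\Xi_0}$. By Hoeffding's inequality, $\mathcal B_S$ has probability at most $Ce^{-2\epsilon^2S}$ under $\Xi_0$. Its complement satisfies the same bound under every $\Xi$ in the support and outside $U$.

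Let $L_S(\Xi)$ be the likelihood ratio of $\Xi$ to $\Xi_0$, and let $E_0$ denote expectation under $\Xi_0$. Then

$$E_0\left[1_{\mathcal B_S^c}\int_{U^c}L_S\,d\Pi\right]\le Ce^{-2\epsilon^2S}.$$

Markov's inequality and the Borel–Cantelli lemma give $\int_{U^c}L_S\,d\Pi\le e^{-\epsilon^2S}$ for all large $S$, almost surely.

For $\Xi\in K^{T_0}$, let $h_\Xi$ be the density of $(\theta,\beta_1,\dots,\beta_{T_0})$. The conditional law of a sample given these variables does not depend on $\Xi$. By the Cauchy–Schwarz inequality, whatever the length of the sample,

$$E_0\,\frac{p(w_s\mid\Xi_0)}{p(w_s\mid\Xi)}\le\int\frac{h_{\Xi_0}^2}{h_\Xi}.$$

Near $\Xi_0$ the right side is a finite product of Dirichlet integrals, and it tends to 1 as $\Xi\to\Xi_0$. It is thus at most $e^{\epsilon^2/4}$ on a neighborhood $W$ of $\Xi_0$, and $\Pi(W)>0$. Jensen's inequality gives

$$E_0\left[\Big(\int_WL_S\,d\Pi\Big)^{-1}\right]\le\frac{e^{\epsilon^2S/4}}{\Pi(W)}.$$

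Hence $\int L_S\,d\Pi\ge e^{-\epsilon^2S/2}$ for all large $S$, almost surely. The result follows with $\eta=\epsilon^2/2$. The last assertion is the case $U=K^{T_0}$. ∎

**Corollary 3.** *Let $V\ge23$. Suppose a fixed list of contexts is in general position and has distinct $\alpha_j$. In the long-sample setting of Section 2.2, the NUHP selects the generating set of contexts consistently, at an exponential rate. The same holds for the HUP when all $a_j=1$.*

*Proof.* Every subfamily with at least two members is in general position, so Theorem 2 distinguishes it from all other subfamilies. Two single contexts have different Dirichlet laws. The proof of Theorem 3 now applies. ∎

**Remark.** Theorem 3(b) requires neither the weights nor the $\alpha_j$ to be specified. The exponential rate against too many contexts is a consequence of burstiness. In LDA a context can be split into two identical copies without changing the law, so larger models contain the truth. Theorem 1 shows that a regular bursty context cannot be split in any way.

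## 6. Conclusion

For a given total weight and at least 22 features, the two formulas in (3) are the only sources of nonidentifiability in the bursty latent allocation model. Away from them, any number of contexts can be recovered from a fixed set of features. In general position the total weight can be recovered as well, and hierarchical priors count the contexts with exponentially small posterior error.

Several questions remain open. Theorem 1 fails for $V=2$, and the range $3\le V\le21$ is not settled here. Theorem 2 confines coincidences between different total weights to a null set, but does not list them. Finally, the sample length in Proposition 5 is not explicit. An effective bound, comparable to the length $2T$ obtained for LDA by Nguyen and Ho (2026), would be of practical interest.

## Supplemental Materials

**Proof of Proposition 2.** Order the features so that $\alpha_1\le\dots\le\alpha_V$, and consider the sets $I=\{k+1,\dots,V\}$ for $k=1,\dots,11$. They give eleven distinct values of $b$ in $[c/2,c)$, the largest of which exceeds $3c/4$. Suppose that, for each of them, $F$ has no zero on $\Omega$ and the orbit $O$ of $\mathbb CF$ is finite.

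Fix one such $b$, and let $f_1,\dots,f_m$ span the lines of $O$. None of them vanishes on $\Omega$. Let $M_0,M_1,M_\infty$ be the standard local monodromies. Their product is the identity, any two generate the monodromy group, and $M_0F=F$. The exponent differences are

$$d_0=|1-c|,\qquad d_1=|c-a-b|,\qquad d_\infty=|a-b|.$$

Put $\Delta=d_0+d_1+d_\infty$, and note that

$$2b-c\le d_1+d_\infty.\tag{15}$$

At a singular point $p$, the order of a solution (ignoring logarithms) is the smaller exponent, with the exception of at most one line. That line is fixed by $M_p$, and its order is larger by $d_p$. Let $\nu_p=1$ if $O$ contains such a line, and $\nu_p=0$ otherwise.

The form $d\log(f_1\cdots f_m)$ is single-valued and holomorphic on $\mathbb C\setminus\{0,1\}$. It has at most simple poles at the three regular singular points. The real part of each residue is the sum of the orders of the $f_i$ there. The six exponents sum to 1, so the three smaller ones sum to $(1-\Delta)/2$. The residue theorem gives

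$$\frac m2(\Delta-1)=\nu_0d_0+\nu_1d_1+\nu_\infty d_\infty.\tag{16}$$

If $m=1$, the form is also regular at 0, so $F=(1-z)^{-q}$ for some $q$. The coefficients of $z$ and $z^2$ then give $(c-a)(c-b)=0$, which is false. Thus $m\ge2$, and neither $M_1$ nor $M_\infty$ fixes $\mathbb CF$.

Suppose first that $c$ is an integer. Then $M_0$ is unipotent, and a power of it fixes two lines, so it is the identity. This excludes $c=1$, where equal exponents force a logarithm. Each of $M_1$ and $M_\infty$ now generates the group, so neither fixes a line of $O$. By (16), $\Delta-1\le d_0$. By (15), $b\le(c+1)/2\le3c/4$. This is false for the largest value of $b$.

Hence $c$ is not an integer, and $M_0$ is not scalar. There are two cases.

*The case $m=2$.* Both $M_1$ and $M_\infty$ exchange the two lines. Thus $\nu_1=\nu_\infty=0$ and $d_1,d_\infty\in\frac12+\mathbb Z$. By (16), $d_1=d_\infty=\frac12$. By (15), $b\le c/2+1/2$.

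*The case $m\ge3$.* By (16), $\Delta\le m/(m-2)\le3$. With (15), this gives $2b-1\le\Delta\le3$. Therefore $b-c/2<b/2\le1$.

In this case the projective monodromy group acts faithfully on $O$, so it is finite. A finite subgroup of $PGL_2(\mathbb C)$ is cyclic, dihedral, $A_4$, $S_4$ or $A_5$. This group is not cyclic, since it would then fix the fixed line $\mathbb CF$ of its nontrivial element $M_0$. If it is dihedral, two of the three generators lie outside a cyclic subgroup of index two, so $M_1$ or $M_\infty$ has projective order 2. In the other cases, $M_\infty$ has projective order 2, 3, 4 or 5.

The eigenvalue ratios of $M_\infty$ and $M_1$ are $e^{\pm2\pi i(a-b)}$ and $e^{\pm2\pi i(c-a-b)}$. Thus, for every $m\ge2$, either $b\equiv c-a+\frac12\pmod1$, or $b-a$ is congruent to one of the nine reduced fractions in $(0,1)$ with denominator at most 5. This allows at most ten values of $b$ modulo 1. The eleven values all lie in $[c/2,c/2+1)$, so they are distinct modulo 1. This is a contradiction. ∎

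**Proof of Lemma 1.** (i) For $f(z)=\{1-\tau(z-z_0)\}^{-b}$, identity (1) gives $u=\prod_k(1-\tau x_k)^{-br_k}$, and (6) follows by differentiation. Comparing powers of $\tau$ gives (6) for every monomial $(z-z_0)^n$, and hence for every $f$.

(ii) Suppose that two different normalized functions give the same germ $Z$. Their difference begins with a nonzero multiple of $(z-z_0)^n$, where $n\ge2$. The average of this difference vanishes on $Z$. Its lowest homogeneous term, a multiple of $E(\rho\cdot x)^n$, must therefore vanish on the tangent hyperplane $r\cdot x=0$.

Choose $k$ with $r_k<1/2$, and take $x_l=1\{l=k\}-r_k$. Then $r\cdot x=0$, so $\mu_n:=E(\rho_k-r_k)^n=0$. On the other hand, integration by parts against the beta density gives, for every polynomial $g$,

$$E[\rho_k(1-\rho_k)g'(\rho_k)]=b\,E[(\rho_k-r_k)g(\rho_k)].$$

Taking $g(\zeta)=(\zeta-r_k)^i$ for $i\ge1$ gives

$$(b+i)\mu_{i+1}=i\{(1-2r_k)\mu_i+r_k(1-r_k)\mu_{i-1}\}.$$

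Since $\mu_0=1$ and $\mu_1=0$, it follows that $\mu_n>0$ for all $n\ge2$. This is a contradiction. ∎

**Proof of Proposition 4.** Write $\beta^-=B\rho$, where $B\sim\text{Beta}(b,c-b)$ and $\rho\sim\text{Dirichlet}(\alpha^-)$ are independent. For $0<\operatorname{Re}\omega<\min(a,b)$, formula (11) becomes

$$\hat\phi_\xi(\omega;y)=\frac{\Gamma(c)}{\Gamma(a)\Gamma(b)}\,\frac{\Gamma(\omega)\Gamma(a-\omega)\Gamma(b-\omega)}{\Gamma(c-\omega)}\,E(y\cdot\rho)^{-\omega}.$$

This also justifies convergence in (11) for a family, since $\phi_\Xi\le\phi_{\xi_1}$.

The last factor is entire in $\omega$, is bounded on vertical strips, and equals $R_{(\omega,\alpha^-)}(y)>0$ for $\omega>0$. The gamma ratio decays exponentially in vertical strips. Mellin inversion, with the contour moved to the right, therefore gives the asymptotic expansion. Its terms are the negatives of the residues of $x^\omega\hat\phi_\xi$, and the poles lie in $(a+\mathbb N_0)\cup(b+\mathbb N_0)$.

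If $\lambda$ is rational, there is only one class. Its first pole is at $\min(a,b)$, and this pole is not cancelled because $c>b$.

If $\lambda$ is irrational, all poles are simple, and the pole at $b$ is present for the same reason. The pole at $a$ is present unless $a-c\in\mathbb N_0$. In that case $1/\Gamma(c-\omega)$ cancels every pole in $a+\mathbb N_0$, so the class $[a]$ does not occur. In all cases the leading terms have the stated form. ∎

## References

Anandkumar, A., Foster, D., Hsu, D., Kakade, S., and Liu, Y.-K. (2012). A spectral algorithm for latent Dirichlet allocation. *Advances in Neural Information Processing Systems*, 25.

Blei, D., Ng, A., and Jordan, M. (2003). Latent Dirichlet allocation. *Journal of Machine Learning Research*, 3:993–1022.

Carlson, B. C. (1977). *Special Functions of Applied Mathematics*. Academic Press.

Do, D., Chakraborty, S., Terhorst, J., and Nguyen, X. (2025). Dirichlet moment tensors and the correspondence between admixture and mixture of product models. arXiv:2509.25441.

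Doyle, G. and Elkan, C. (2009). Accounting for burstiness in topic models. In *Proceedings of the 26th International Conference on Machine Learning*, pages 281–288.

Flajolet, P., Gourdon, X., and Dumas, P. (1995). Mellin transforms and asymptotics: harmonic sums. *Theoretical Computer Science*, 144:3–58.

Homei, H. (2016). Randomly weighted averages: a multivariate case. arXiv:1603.00596.

Kagan, A. M., Linnik, Yu. V., and Rao, C. R. (1973). *Characterization Problems in Mathematical Statistics*. Wiley.

Le Caër, G. (2010). A Pearson random walk with steps of uniform orientation and Dirichlet distributed lengths. *Journal of Statistical Physics*, 140:728–751.

Letac, G. and Piccioni, M. (2014). Dirichlet random walks. *Journal of Applied Probability*, 51(4):1081–1099. Numbering follows arXiv:1310.6279.

Nguyen, V. and Ho, N. (2026). The geometry of identifiability and recovery in categorical admixture models. arXiv:2612.41741.

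Schwartz, L. (1965). On Bayes procedures. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 4:10–26.

Sethuraman, J. (1994). A constructive definition of Dirichlet priors. *Statistica Sinica*, 4:639–650.

Womack, A., Moreno, E., and Casella, G. (n.d.). Consistency in latent allocation models. Manuscript, University of Florida and Universidad de Granada.
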